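# The Price of Better NTK Conditioning: A Sharp Width Threshold for ReLU Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Bi, Hui and Liu showed that a random ReLU network pulls similar inputs apart: two inputs at a small angle $\theta$ have model gradients at a larger angle $\phi$, provided the width is $m=\Omega(\theta^{-2})$. We determine how far this requirement can be lowered. The optimal width has order $\theta^{-1/2}$, and it is attained at depth proportional to width. No depth does better, since $\mathbb P(\phi>\theta)\le \frac12+3m\sqrt\theta$ for every width and depth. Above the threshold, the best depth gives $\phi$ of order $\min\{1,\sqrt{m\theta}\}$. At the threshold, $\phi$ jumps from $O(\theta)$ to order $\theta^{1/4}$, with a limiting probability given by a Bessel function. The same exponent governs the neural tangent kernel (NTK) of general data. For small $\delta$, width $\tilde O(n^{3/2}\delta^{-1/2})$ suffices to control its condition number on any $n$ points with angular separation $\delta$. At width $o(\delta^{-1/2})$, three such points can make it singular at all depths.

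## 1 Introduction

Nearly parallel inputs make a linear model hard to train. A pair at angle $\theta$ already forces the Gram matrix to have condition number at least of order $\theta^{-2}$. Liu, Bi, Hui and Liu [1] found that ReLU relieves this difficulty. In an infinitely wide network with $L$ hidden layers, the angle between the two model gradients is $\phi\approx\sqrt{L\theta/\pi}$ for small $\theta$, and it tends to $\arccos\frac14$ as $L\to\infty$. They call the resulting gain in conditioning a free lunch. Their finite-width guarantee [1, Theorem 3.2] gives $\phi>\theta$ with high probability when $m=\Omega(\theta^{-2})$.

In this paper we ask how much width the effect really costs. It comes from neurons that are active on one input and inactive on the other, which we call *split* neurons. A neuron is split with probability about $\theta/\pi$. One might therefore expect that $mL\gg1/\theta$ neurons suffice, however they are arranged in layers.

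We prove this for $L=O(m)$, and we show that it fails for much deeper networks. At finite width, the angle between the hidden representations decays exponentially on a depth scale of $m$ layers. Only about $m^2$ neurons ever have a real chance to split the pair. This gives the following picture, where orders hold in probability as $\theta\to0$.

| Width | $\phi$ at the best depth | NTK condition number of the pair at the best depth |
|---|---|---|
| $m\ll\theta^{-1/2}$ | $O(\theta)$ | $\Omega(\theta^{-2})$ |
| $\theta^{-1/2}\ll m\le\theta^{-1}$ | $\Theta(\sqrt{m\theta})$ | $\Theta(1/(m\theta))$ |
| $m\ge\theta^{-1}$ | $\Theta(1)$ | $\Theta(1)$ |

Near the threshold, almost every layer has no split neuron at all, and the NTK entries do not concentrate. The result therefore cannot be obtained by approximating the infinite-width kernel.

**Contributions.**

- We prove an explicit lower bound on the width needed for better separation, valid at every depth, and a matching upper bound.
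- We find the order of the largest attainable gradient angle, and the limiting probability of separation at the critical width.
- We extend the exponent $1/2$, up to logarithms, to the NTK conditioning of arbitrary separated datasets with all layers trainable.

Section 2 gives the setting and a baseline. Sections 3 and 4 treat separation and conditioning, Section 5 discusses optimization, and Section 6 concludes. Proofs are in the appendices.

### 1.1 Related work

The effect of depth on the conditioning of the infinite-width NTK [2] is studied in [1, 3, 4]. At finite width, lower bounds on gradients or NTK eigenvalues for $\delta$-separated data appear in [5, 6, 7]. These need a layer of width at least of order $1/\delta$. For one hidden layer, that dependence is achieved by the matrix Chernoff argument of [6], which already improves the exponent in [1]. We know of no earlier guarantee with an exponent below $1$, and of no matching obstruction that holds at all depths.

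Concentration of the deep NTK when the width is a large polynomial in the depth is proved in [8]. Its moments at depth proportional to width are studied in [9, 10]. Jakub and Nica [11] and Li and Nica [12] describe the finite-width evolution of the hidden angle. The geometric Brownian motion in our Theorem 3.4 is the small-angle form of their dynamics. Hanin and Rolnick [13] bound the typical distance to an activation boundary from below by the reciprocal of the number of neurons. Our bound $mL\theta/\pi$ is of this type, whereas our bound $3m\sqrt\theta$ does not deteriorate with depth.

We borrow three tools: the sign coupling of Hanin and Nica [14], the Hadamard-power method for kernel eigenvalues [6, 15], and an identity of Dufresne [16].

## 2 Setup and Preliminaries

**Notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. Along a sequence of parameters, $X\lesssim_P Y$ means $\lim_{t\to\infty}\limsup\mathbb P(X>tY)=0$, and $\asymp_P$ means that both directions hold. An angle involving a zero vector is defined to be $0$.

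**ReLU network.** We use the model of [1]. Inputs are unit vectors in $\mathbb R^d$ with $d\ge2$. Put $\alpha_0(x)=x$ and
$$h_l=W_l\alpha_{l-1},\qquad \alpha_l=\sqrt{2/m}\,\sigma(h_l)=\sqrt{2/m}\,D_lh_l\quad(1\le l\le L),\qquad f=W_{L+1}\alpha_L .$$
Here $\sigma(t)=\max\{t,0\}$ and $D_l=\operatorname{diag}(1\{h_l>0\})$. Hidden layers have width $m$, and all weights are independent $\mathcal N(0,1)$.

**Model gradient and NTK.** The gradient $\nabla f$ with respect to all weights has blocks $\beta_l\alpha_{l-1}^T$, where $\beta_{L+1}=1$ and $\beta_l=\sqrt{2/m}\,D_lW_{l+1}^T\beta_{l+1}$. For inputs $x,z$ at angle $\theta\in(0,\pi/2]$, let $\theta_l$ be the angle between $\alpha_l(x)$ and $\alpha_l(z)$. Let $\phi$ be the angle between $\nabla f(x)$ and $\nabla f(z)$.

For inputs $x_1,\dots,x_n$, the NTK is $K_{ab}=\langle\nabla f(x_a),\nabla f(x_b)\rangle$. Its condition number is $\kappa$, with $\kappa=\infty$ if $K$ is singular.

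**Split neurons.** A neuron is *split* if it is active on some but not all of the inputs under consideration. For the pair $x,z$, let $N$ be the number of split neurons in the network.

### 2.1 Without split neurons: the baseline

When no neuron is split, the network has no systematic tendency to separate the pair.

**Theorem 2.1.** For all $m,L\ge1$,
$$\mathbb P(N=0,\ \phi>\theta)\le\tfrac12,\qquad \mathbb E[\phi\,1\{N=0\}]\le\theta .$$

## 3 The width needed for better separation

We start with the obstruction. It is non-asymptotic and places no restriction on depth.

**Theorem 3.1 (Narrow networks do not separate).** For all $m,L\ge1$,
$$\mathbb P(N\ge1)\le p:=\min\{mL\theta/\pi,\ 3m\sqrt\theta\}.$$
Consequently $\mathbb P(\phi>\theta)\le\frac12+p$, and $\mathbb P(\phi>t\theta)\le\frac1t+p$ for all $t>0$.

The next theorem shows that both terms in $p$ give the correct threshold. It also determines the size of the effect.

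**Theorem 3.2 (Size of the separation).**

(a) For all $m,L\ge1$ and $t\ge1$,
$$\mathbb P\big(\phi^2>t\min\{L,m\}\,\theta\big)\le Ct^{-c}.$$

(b) Suppose $\theta\to0$, $L=O(m)$, $L\theta=O(1)$ and $mL\theta\to\infty$. Then $\phi^2\asymp_P L\theta$, and the NTK of the pair has $\kappa\asymp_P1/(L\theta)$. In particular, $\mathbb P(\phi>\theta)\to1$.

Taking $L=\min\{m,\lfloor1/\theta\rfloor\}$ gives the last two rows of the table in Section 1. Part (a) also shows that any fixed positive angle, such as the limit $\arccos\frac14$ of [1, Theorem 3.5], requires $m=\Omega(1/\theta)$.

**Corollary 3.3 (Optimal width).** Fix $p_0\in(\frac12,1)$ and let $\theta\to0$. The least width at which some depth achieves $\mathbb P(\phi>\theta)\ge p_0$ is $\Theta(\theta^{-1/2})$. At a prescribed depth $L\le\theta^{-1/2}$, the least such width is $\Theta(1/(L\theta))$.

The lower bounds are Theorem 3.1. If an upper bound failed along a sequence, Theorem 3.2(b) would apply to the least width minus one, which is a contradiction.

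**At the critical width.** Here a single split neuron raises the gradient angle from $O(\theta)$ to order $\theta^{1/4}$.

**Theorem 3.4.** Suppose $\theta\to0$ and $m^2\theta/\pi\to a\in(0,\infty)$.

(a) If $L/m\to\tau\in(0,\infty)$, then, for a standard Brownian motion $\mathsf B$,
$$\mathbb P(N=0)\to\mathbb E\exp\Big(-a\int_0^\tau e^{\sqrt2\,\mathsf B_t-t}\,dt\Big).$$
Moreover, $\phi\lesssim_P\theta$ on $\{N=0\}$, and $\phi\asymp_P\theta^{1/4}$ on $\{N\ge1\}$.

(b) For every fixed $\gamma\in(\frac14,1)$,
$$\sup_{L\ge1}\mathbb P(\phi>\theta^\gamma)\to1-2\sqrt a\,\mathsf K_1(2\sqrt a),$$
where $\mathsf K_1$ is the modified Bessel function of the second kind. For $\gamma<\frac14$, the limit is $0$.

## 4 The width needed for better NTK conditioning

**Lower bounds.** The Gram matrix of two inputs at angle $\delta$ has condition number $\cot^2(\delta/2)$. At infinite width and small $\delta$, ReLU always improves on this value [1, Theorem F.1]. Below our threshold, it does so with probability at most about one half.

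**Theorem 4.1.** Let $0<\delta\le\pi/4$.

(a) If the dataset contains a pair at angle $\delta$, then for all $m,L,t\ge1$,
$$\mathbb P\big(\kappa<\cot^2(\delta/2)\big)\le\tfrac12+3m\sqrt\delta,\qquad \mathbb P\Big(\kappa<\frac1{t\min\{L,m\}\delta}\Big)\le Ct^{-c}.$$

(b) If the dataset contains three points spaced $\delta$ apart on a great circle, then with probability at least $1-5m\sqrt\delta$ the NTK is singular at every depth simultaneously.

In (b), networks of different depths share one sequence of hidden weights.

**An upper bound for every dataset.** The exponent $1/2$ is sufficient as well, with no assumption on the dimension or the distribution of the data.

**Theorem 4.2.** Let $n\ge2$ unit inputs have pairwise angles at least $\delta\in(0,\frac12]$, and put $\Lambda=\log(n/\delta)$. Suppose that, for a sufficiently large absolute constant $C_0$,
$$2\le L\le\min\Big\{\frac m{C_0n\Lambda},\frac1\delta\Big\},\qquad mL\delta\ge C_0n^2\Lambda\log n .$$
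Then with probability at least $1-(\delta/n)^n$,
$$\lambda_{\min}(K)\ge\frac{cL^2\delta}{\log n},\qquad\lambda_{\max}(K)\le CnL,\qquad\kappa\le\frac{Cn\log n}{L\delta}.$$

For $\delta\le n^{-2}$, the largest depth allowed by the first condition satisfies the second as soon as
$$m\ge C\,(n\Lambda)^{3/2}\,\delta^{-1/2}.$$
By Theorem 4.1, the power of $\delta$ in this width is optimal. The dependence of $\kappa$ on $L$ and $\delta$ is optimal too.

## 5 Limits of optimization acceleration

Consider gradient descent on the square loss of the network linearized at initialization, with step size $1/\lambda_{\max}(K)$. Its worst-case residual contracts by the factor $1-1/\kappa$ per step.

For a pair at angle $\theta$ and width $\theta^{-1/2}\ll m\le\theta^{-1}$, the number of steps needed to halve this residual has order $1/(L\theta)$ throughout $1/(m\theta)\ll L\le m$. No larger depth improves on the order $1/(m\theta)$. In the setting of Theorem 4.1(b), some labels cannot be fitted by the linearized model at any depth. We do not claim that the nonlinear training dynamics stay close to the linearization at these widths.

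## 6 Conclusion and discussions

Depth can replace width in producing better separation, but only until the two are comparable. This fixes the optimal width at order $\theta^{-1/2}$, and it limits the gradient angle to order $\sqrt{m\theta}$.

Our results concern bias-free networks at Gaussian initialization. We do not claim that the power of $n$ or the logarithms in Theorem 4.2 are optimal.

## A Proof of Theorem 2.1

Call a random linear map $B$ on $\mathbb R^d$ *isotropic* if $O^TB^TBO$ has the law of $B^TB$ for every orthogonal $O$.

**Lemma A.1.** Let $B$ be isotropic, and let $\psi$ be the angle between $Bx$ and $Bz$. Then:

(a) $\mathbb E\psi\le\theta$;

(b) $\mathbb P(\psi>\theta)\le\frac12$;

(c) $\mathbb P(\|Bv\|>t\|Bx\|)\le1/t$ for every unit vector $v$ and $t\ge1$.

*Proof.* Let $Q$ be the quadratic form $B^TB$ restricted to a plane containing the two vectors. We may condition on $Q$ and rotate the vectors by a uniform angle in this plane.

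(a) If $Q$ is nonsingular, the image of the unit circle turns monotonically through a total angle $2\pi$. The image of a uniformly placed arc of length $\theta$ therefore subtends a mean angle $\theta$. If $Q$ has rank one, then $\psi=\pi$ with probability $\theta/\pi$, and $\psi=0$ otherwise. If $Q=0$, then $\psi=0$.

(b) Rotate $x,z$ by $\pi/2$ to get $x',z'$, with image angle $\psi'$. Then $x^TQz+x'^TQz'=\operatorname{tr}Q\cos\theta$. For nonsingular $Q$ we have $\cot\psi=x^TQz/(\sqrt{\det Q}\sin\theta)$, so
$$\cot\psi+\cot\psi'=\frac{\operatorname{tr}Q}{\sqrt{\det Q}}\cot\theta\ge2\cot\theta .$$
For singular $Q$, one of the two inner products is nonnegative, and the corresponding angle is $0$. In both cases at most one of $\psi,\psi'$ exceeds $\theta$. They have the same law, which proves (b).

(c) We have $v^TQv\le\lambda_{\max}(Q)$ and $x^TQx\ge\lambda_{\max}(Q)\cos^2U$ with $U$ uniform. Also $\mathbb P(|\cos U|<1/t)\le1/t$. ∎

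Freeze the gates at $x$, and define the linear maps
$$M_0=I,\qquad M_l=\sqrt{2/m}\,D_l(x)W_lM_{l-1},\qquad Gv=\big(\beta_l(x)(M_{l-1}v)^T\big)_{l\le L+1}.$$

**Lemma A.2.** The maps $M_l$ and $G$ are isotropic.

*Proof.* We use the coupling of [14]. Take independent standard Gaussian matrices $\tilde W_l$ and independent uniform signs $\varepsilon_{l,i}$. Put $E_0=I$ and $E_{L+1}=1$. With $\operatorname{sgn}0=1$, define recursively
$$E_l=\operatorname{diag}\big(\varepsilon_{l,i}\operatorname{sgn}(\tilde W_lE_{l-1}\alpha_{l-1}(x))_i\big),\qquad W_l=E_l\tilde W_lE_{l-1}.$$
For $l\le L$, the sign matrix $E_l$ is uniform given $\tilde W_l$ and the earlier layers. Hence the $W_l$ are independent standard Gaussian matrices.

As long as $\alpha_{l-1}(x)\ne0$, almost surely $D_l(x)=\tilde D_l:=\operatorname{diag}(1\{\varepsilon_{l,i}=1\})$. Build $\tilde M_l,\tilde\beta_l,\tilde G$ from $\tilde W_l$ and $\tilde D_l$. If no $\tilde D_j$ vanishes, then $M_l=E_l\tilde M_l$ and $\beta_l=E_l\tilde\beta_l$. If $\tilde D_j$ is the first to vanish, then $M_l=\tilde M_l=0$ for $l\ge j$, and $G=\tilde G=0$.

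In either case $M_l^TM_l=\tilde M_l^T\tilde M_l$ and $G^TG=\tilde G^T\tilde G$. The gates $\tilde D_l$ are independent of the matrices $\tilde W_l$, and $\tilde W_1O$ has the law of $\tilde W_1$. This proves isotropy. ∎

We always have $Gx=\nabla f(x)$. On $\{N=0\}$ we also have $M_lz=\alpha_l(z)$ and $Gz=\nabla f(z)$. Theorem 2.1 follows by applying Lemma A.1 to $G$. ∎

## B Proofs of the main theorems

### B.1 Preliminary results

Lemmas B.1, B.2 and B.4 are proved in Appendix C.

**One layer.** Let $e,e'$ be unit vectors at angle $\vartheta$, and let $W$ be a standard Gaussian matrix with $m$ rows. Let $\vartheta'$ be the angle between $\sigma(We)$ and $\sigma(We')$. The sequence $\theta_l$ is a Markov chain with this transition, absorbed at $0$. Each row is split with probability $\vartheta/\pi$, and always $\vartheta'\le\pi/2$.

Let $k\sim\mathrm{Bin}(m,\frac12)$ be the number of rows active on $e$. Restrict these rows to the plane of $e,e'$ to obtain a $k\times2$ matrix $B$, and put $\Delta=\sqrt{\det B^TB}$. Given $k$, the symmetry $w\mapsto-w$ shows that $B^TB$ is a standard Wishart matrix.

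For $k\ge2$, Gram–Schmidt then shows that each of $\Delta/\|Be\|^2$ and $\Delta/\|Be'\|^2$ has the law of $\chi_{k-1}/\chi_k$, a ratio of independent chi variables. If no row is split, then $\vartheta'=0$ for $k\le1$, while for $k\ge2$,
$$\frac{\sin\vartheta'}{\sin\vartheta}=\frac{\Delta}{\|Be\|\,\|Be'\|}.\tag{1}$$

**Lemma B.1.**

(a) For $\vartheta\le\pi/2$, we have $\mathbb E[\sqrt{\sin\vartheta'}\,1\{\text{no split}\}]\le e^{-1/(8m)}\sqrt{\sin\vartheta}$.

(b) There is an absolute $m_0$ such that $\mathbb E\sqrt{\vartheta'}\le(1-c/m)\sqrt\vartheta$ for all $m\ge m_0$ and all $\vartheta$.

**Lemma B.2.** Let $e_1,\dots,e_n$ be unit vectors with $n\ge2$. Let $w$ be standard Gaussian and $y_a=1\{w\cdot e_a>0\}$.

(a) If all pairwise angles are at most $\vartheta$, and $\xi$ is centered and jointly Gaussian with $w$, then $\mathbb E[1_{\rm split}\,\xi^2]\le C\vartheta\sqrt{\log n}\ \mathbb E\xi^2$.

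(b) If all pairwise angles lie in $[\vartheta,\pi/2]$, then $H:=\mathbb E[1_{\rm split}\,yy^T]$ satisfies $\lambda_{\min}(H)\ge c\vartheta/\sqrt{\log n}$.

**A forward process for the gradient.** Backpropagation reuses the weights that determine the gates. We avoid this dependence by differentiating in a random direction.

For $0\le J\le L$, let $\nabla^J$ denote the gradient with respect to the top $J+1$ weight matrices. Unless stated otherwise, $J=L$. Let $V_l$ be an independent copy of $W_l$ for $L-J<l\le L$, and let $V_l=0$ otherwise. Define
$$\dot\alpha_0=0,\qquad\dot h_l=W_l\dot\alpha_{l-1}+V_l\alpha_{l-1},\qquad\dot\alpha_l=\sqrt{2/m}\,D_l\dot h_l .$$

**Lemma B.3.** Let $u\in\mathbb R^n$ be a function of the hidden weights $W_1,\dots,W_L$. Given these weights,
$$\Big\|\sum_au_a\nabla^Jf(x_a)\Big\|^2\ \overset d=\ \Big\|\sum_au_a\dot\alpha_L(x_a)\Big\|^2+\Big\|\sum_au_a\alpha_L(x_a)\Big\|^2 .$$

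*Proof.* The last term is the contribution of $W_{L+1}$. Let $\mathcal A$ be the linear map $V\mapsto\sum_au_a\dot\alpha_L(x_a)$. The rest of the gradient is $\mathcal A^TW_{L+1}^T$. Both $\|\mathcal A^TW_{L+1}^T\|^2$ and $\|\mathcal AV\|^2$ are sums of independent $\chi_1^2$ variables weighted by the squared singular values of $\mathcal A$. ∎

Write $\mathbb E_{l-1}$ for expectation given the first $l-1$ layers of $W$ and $V$. Under this conditioning, the $m$ rows of $(h_l(x_a),\dot h_l(x_a))_a$ are i.i.d. centered Gaussian vectors. We stop all processes if some $\alpha_l(x_a)$ vanishes. This does not happen on the events where we use them.

We need three recursions.

*Norms.* For each input,
$$\|\alpha_l\|^2=Y_l\|\alpha_{l-1}\|^2,\qquad\|\dot\alpha_l\|^2=\dot Y_l\big(\|\dot\alpha_{l-1}\|^2+\|\alpha_{l-1}\|^2\big),\tag{2}$$
where the second identity is for $l>L-J$. By sign symmetry, each of $Y_l,\dot Y_l$ has conditional law $2\chi_k^2/m$ with $k\sim\mathrm{Bin}(m,\frac12)$.

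*Lower recursion.* Fix $u$ and put
$$Z_l=\Big\|\sum_au_a\dot\alpha_l(x_a)\Big\|^2=\frac2m\sum_i\xi_{l,i}^2,\qquad\xi_{l,i}=\sum_au_a1\{h_{l,i}(x_a)>0\}\,\dot h_{l,i}(x_a).$$
The Gaussian $\sum_au_a\dot h_{l,i}(x_a)$ has variance at least $Z_{l-1}$. Let $\gamma_i$ be its standardization, or an independent standard normal if the variance is zero. Let $X_l=\frac2m\sum_i\gamma_i^2\,1\{i\text{ is active on all inputs}\}$. Then
$$Z_l\ge X_lZ_{l-1}+\frac2m\sum_{i\text{ split}}\xi_{l,i}^2,\qquad\mathbb E_{l-1}X_l=1-\rho_l,\qquad0\le\rho_l\le C\sqrt{\log n}\,\max_{a,b}\theta^{ab}_{l-1}.\tag{3}$$
Here $\theta_l^{ab}$ is the hidden angle of $x_a,x_b$. Sign symmetry gives $\rho_l=\mathbb E_{l-1}[1_{\rm split}\gamma_1^2]$, and Lemma B.2(a) gives the bound.

*Upper recursion.* For the pair $x,z$ and $u=(1,-1)$, put
$$q_l=\|\alpha_l(x)-\alpha_l(z)\|^2,\qquad S_l=\sum_{v\in\{x,z\}}\big(\|\dot\alpha_l(v)\|^2+\|\alpha_l(v)\|^2\big).$$
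The same decomposition into split and unsplit neurons gives
$$\mathbb E_{l-1}Z_l\le Z_{l-1}+q_{l-1}+C\theta_{l-1}S_{l-1},\qquad\mathbb E_{l-1}q_l\le q_{l-1}.\tag{4}$$
The second bound uses sign symmetry and $(\sigma(s)-\sigma(t))^2+(\sigma(-s)-\sigma(-t))^2\le(s-t)^2$. Both (2) and (4) remain valid for nonzero initial vectors $\dot\alpha_0$.

We apply (4) through the following stopping bound. If $Z_l\ge0$, $Z_0=0$, and $\mathbb E_{l-1}Z_l\le Z_{l-1}+a_{l-1}$ with $a_l\ge0$ adapted, then for constants $b,t>0$,
$$\mathbb P\Big(Z_L>tb,\ \sum_{l<L}a_l\le b\Big)\le1/t.\tag{5}$$
To see this, stop just before the sum exceeds $b$ and use Markov's inequality.

Finally, for $J=L$, let $\Sigma^{(l)}$ be the covariance of a row $(\dot h_{l,i}(x_a))_a$, given the earlier layers and all the $h_l(x_b)$. Gaussian conditioning shows that it depends only on the earlier layers, and that
$$\Sigma^{(l)}_{aa}=\operatorname{dist}\big(\dot\alpha_{l-1}(x_a),\ \operatorname{span}_b\alpha_{l-1}(x_b)\big)^2+\|\alpha_{l-1}(x_a)\|^2 .$$

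**Lemma B.4.** Fix distinct unit inputs, $u$ and $J$. Let $n\le s\le cm$ and $A=\exp(C(1+Ls/m))$. With probability at least $1-Cn^2(e^{-s}+Le^{-cm})$, the following hold for all $l\le L$ and $a\ne b$.

(i) $\|\alpha_l(x_a)\|^2$ is within a factor $A$ of $1$, and $\|\dot\alpha_l(x_a)\|^2$ is within a factor $A$ of $(l-L+J)_+$.

(ii) $1/\theta_l^{ab}$ is within a factor $A$ of $1/\theta_0^{ab}+l$.

(iii) If $J=L$, then $\Sigma^{(l)}_{aa}\ge l/A$.

(iv) For every $l_0\ge1$ such that $\rho_j\le\frac14$ for all $j>l_0$,
$$Z_L\ge\frac1{Am}\exp\Big(-2\sum_{j>l_0}\rho_j\Big)\sum_{l\ge l_0}\ \sum_{i\text{ split}}\xi_{l,i}^2 .$$

### B.2 Proof of Theorem 3.1

By Lemmas A.1(a) and A.2, the first split occurs in layer $l$ with probability at most
$$\frac m\pi\,\mathbb E[\theta_{l-1}1\{\text{no earlier split}\}]\le\frac{m\theta}\pi.$$
Summing over $l$ gives the bound $mL\theta/\pi$.

Let $p_L(\vartheta)$ be the probability of a split within $L$ layers, starting from an angle $\vartheta\le\pi/2$. We show by induction on $L$ that
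$$p_L(\vartheta)\le F(\vartheta):=3m\sqrt{\sin\vartheta}.\tag{6}$$
This is clear if $L=0$ or $F\ge1$. Otherwise,
$$\frac{m\vartheta}\pi\le\frac{m\sin\vartheta}2=\frac{F^2}{18m}\le\frac F{18m}.$$
Conditioning on the first layer and using Lemma B.1(a) gives
$$p_L(\vartheta)\le\frac F{18m}+e^{-1/(8m)}F\le F .$$
The claims about $\phi$ now follow from Theorem 2.1 and Markov's inequality. ∎

### B.3 Proof of Theorem 3.2(a)

We may assume $t\theta\le\pi^2$. For $m<\max\{m_0,2\}$, Theorem 3.1 then bounds the probability by $\sqrt{\theta/t}+3m\sqrt\theta\le Ct^{-1/2}$. So assume $m\ge\max\{m_0,2\}$, and put $\ell=\min\{L,m\}$.

Let $r_l=\|\alpha_l(x)\|$, $r'_l=\|\alpha_l(z)\|$ and $\Omega=\{r_Lr'_L>0\}$. Outside $\Omega$ one gradient vanishes, so $\phi=0$.

Write $X\lesssim_*Y$ if $\mathbb P(\Omega,\,X>tY)\le Ct^{-c}$ for all $t\ge1$, with absolute constants. This relation is transitive and respects sums and products of boundedly many terms. Union bounds give two further rules:

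- A sum of $j$ terms, each $\lesssim_*b$, is $\lesssim_*j^Cb$.
- If $X_j\lesssim_*(j+1)^Ce^{-cj}b$ uniformly in $j$, then $\sum_jX_j\lesssim_*b$.

**Norms over at most $m$ layers.** The variable $Y=2\chi_k^2/m$ has mean $1$ and variance $5/m$. It satisfies $\mathbb P(Y<\frac12)\le Ce^{-cm}$ and $\mathbb E[Y^{-1/3}1\{Y>0\}]\le Cm^{1/3}$. Taylor's formula on $\{Y\ge\frac12\}$ and Hölder's inequality on its complement give
$$\mathbb E[Y^{-1/4}1\{Y>0\}]\le1+C/m .$$
Apply the maximal inequality for nonnegative supermartingales to the powers $1$ and $-\frac14$ of the partial products. In any fixed window of at most $m$ layers, it shows that all products of consecutive $Y_l$, or of consecutive $\dot Y_l$, and their reciprocals are simultaneously $\lesssim_*1$.

Applying this to (2) over the last $\ell$ layers yields
$$\sqrt\ell\lesssim_*\|\dot\alpha_L(x)\|/r_L.\tag{7}$$

**Blocks.** Cut the network at the layers $b_j=\min\{jm,L\}$, for $0\le j\le j_*=\lceil L/m\rceil$. Put $T_j=\dot\alpha_{b_j}(x)/r_{b_j}$ and $T'_j=\dot\alpha_{b_j}(z)/r'_{b_j}$. Then
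$$T_{j+1}=A_jT_j+U_j,\qquad T'_{j+1}=A'_jT'_j+U'_j.$$
Here $A_j$ is the frozen-gate Jacobian of the block at $x$, divided by $r_{b_{j+1}}/r_{b_j}$. The vector $U_j$ is the contribution of the matrices $V_l$ in the block. Primed objects refer to $z$. By (2), we have $\|U_j\|,\|U'_j\|\lesssim_*\sqrt\ell$.

Suppose $v$ is determined by the first $b_j$ layers. Lemmas A.1(c) and A.2, applied to the later layers, give
$$\|A_{i-1}\cdots A_jv\|\lesssim_*\|v\|\qquad\text{for each }i>j,\tag{8}$$
with constants independent of $i$ and $j$. The same holds with primes. Expanding the recursion for $T'_j$ therefore gives $\|T'_j\|\lesssim_*(j+1)^C\sqrt\ell$.

Now consider
$$R_j=(A'_jT'_j+U'_j)-(A_jT'_j+U_j).$$
To compute it, run block $j$ on the two normalized hidden vectors, start both forward processes from the same vector $T'_j$, and divide each result by its output norm.

Put $\vartheta_j=\theta e^{-cj}$. By Lemma B.1(b) and the maximal inequality, $\sup_{l\ge b_j}\theta_l\lesssim_*\vartheta_j$. In this run, (2) and (4) give $\max q_l\lesssim_*\vartheta_j^2$ and $\max S_l\lesssim_*(j+1)^C\ell$. Since $Z$ starts at zero, (4) and (5) show that its final value is $\lesssim_*(j+1)^C\ell^2\vartheta_j$.

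The two output norms have reciprocals $\lesssim_*1$, and they differ by at most $\max\sqrt{q_l}$. Hence
$$\|R_j\|\lesssim_*(j+1)^C\ell\sqrt{\vartheta_j}.$$
Since $T'_{j+1}-T_{j+1}=A_j(T'_j-T_j)+R_j$, bound (8) and summation over $j$ give
$$\|T'_{j_*}-T_{j_*}\|\lesssim_*\ell\sqrt\theta .$$

**Transfer to the gradients.** The event $\Omega$ depends only on the hidden weights. Apply Lemma B.3 with $u=(1/r_L,-1/r'_L)$ and with $u=(1/r_L,0)$. Using $\theta_L\lesssim_*\theta$ and (7), we obtain
$$\Big\|\frac{\nabla f(x)}{r_L}-\frac{\nabla f(z)}{r'_L}\Big\|\lesssim_*\ell\sqrt\theta,\qquad\sqrt\ell\lesssim_*\frac{\|\nabla f(x)\|}{r_L}.$$
The angle between two vectors $v\neq0$ and $v'$ is at most $\pi\|v-v'\|/\|v\|$. Thus $\phi\lesssim_*\sqrt{\ell\theta}$. ∎

### B.4 Proof of Theorem 3.2(b)

We prove a statement that also covers the critical width. Assume $\theta\to0$, $L=O(m)$, $L\theta=O(1)$, and that $mL\theta$ has a limit in $(0,\infty]$. These assumptions force $m\to\infty$.

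Fix $\epsilon\in(0,\frac12]$, and let $N'$ count the split neurons in layers $l>\epsilon L$. We claim that
$$\sin^2\phi\gtrsim_PL\theta\quad\text{on }\{N'\ge1\}.\tag{9}$$

Use Lemma B.4 with $s$ a large constant. It gives $\theta_l\asymp_P\theta$ uniformly in $l$. By (3), $\sum_l\rho_l\lesssim_P1$ and $\max_l\rho_l\to0$ in probability.

**Counting splits.** The number of splits in layer $l$ is conditionally $\mathrm{Bin}(m,\theta_{l-1}/\pi)$. Hence
$$\mathbb E\exp\Big(-N'+(1-e^{-1})\sum_{l>\epsilon L}m\theta_{l-1}/\pi\Big)\le1 .$$
If $mL\theta\to\infty$, this gives $N'\gtrsim_PmL\theta$, and in particular $\mathbb P(N'\ge1)\to1$. If $mL\theta$ is bounded, the same lower bound holds trivially on $\{N'\ge1\}$.

**Distance between the gradients.** Take $u=(1,-1)$. Condition on the earlier layers and on $h_l(x),h_l(z)$. The variables $\xi_{l,i}$ of the split neurons are then independent Gaussians with variances at least $v_l:=\min_a\Sigma^{(l)}_{aa}$.

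A Gaussian $\xi$ with variance $v$ and any mean satisfies
$$\mathbb Ee^{-t\xi^2}\le(1+2tv)^{-1/2}\qquad(t>0).\tag{10}$$
So $\Xi=\sum_{l>\epsilon L}\sum_{i\text{ split}}\xi_{l,i}^2/v_l$ satisfies $\mathbb E[e^{-t\Xi}(1+2t)^{N'/2}]\le1$. For $t\ge4$, Markov's inequality gives
$$\mathbb P(N'\ge1,\ \Xi\le N'/t)\le e/\sqrt{1+2t}.$$
Thus $\Xi\gtrsim_PN'$. Lemma B.4(iii) and (iv) now give $Z_L\gtrsim_PLN'/m$. Since $N'$ depends only on the hidden weights, Lemma B.3 yields
$$\|\nabla f(x)-\nabla f(z)\|^2\gtrsim_PL^2\theta\quad\text{on }\{N'\ge1\}.\tag{11}$$

**From distance to angle.** We must rule out that the gradients differ only in length. Their top layers will do this. By Lemma B.3, Lemma B.4(i), (4) and (5),
$$\|\nabla^Jf(x)\|^2\asymp_PJ+1,\qquad\|\nabla^Jf(x)-\nabla^Jf(z)\|^2\lesssim_P(J+1)(J\theta+\theta^2).\tag{12}$$
The constants do not depend on $J$, and the first relation also holds for $z$.

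Write $v=\nabla f(x)$ and $v'=\nabla f(z)$. Let $P$ project onto the top $J+1$ layers, where $J=\lfloor\mu L\rfloor$ and $\mu\in(0,1)$ is fixed. For any error probability, (11) and (12) provide a constant $A\ge1$, independent of $\mu$, such that for small $\theta$ the following hold on $\{N'\ge1\}$ up to that error:
$$\|v-v'\|\ge A^{-1}\sqrt{L\theta}\,\|v\|,\qquad\|P(v-v')\|\le A\sqrt{\mu L\theta}\,\|Pv\|,\qquad\|Pv\|\ge A^{-1}\sqrt\mu\,\|v\|.$$
Choose $\mu=(4A^2)^{-2}$ and put $\omega=A^{-1}\sqrt{L\theta}$. If $|t-1|\le\omega/2$, then $\|v'-tv\|\ge\omega\|v\|/2$. Otherwise,
$$\|v'-tv\|\ge\|P(v'-tv)\|\ge\frac\omega4\|Pv\|\ge\frac{\omega\sqrt\mu}{4A}\|v\|.$$
Since $\sin\phi=\min_t\|v'-tv\|/\|v'\|$ and $\|v\|\asymp_P\|v'\|$, this proves (9).

Together with part (a), we get $\phi^2\asymp_P\sin^2\phi\asymp_PL\theta$ when $mL\theta\to\infty$. The claim about $\kappa$ follows from (12) and the identity
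$$\frac{(\kappa+1)^2}{\kappa}=\frac{(K_{11}+K_{22})^2}{K_{11}K_{22}\sin^2\phi}.\tag{13}$$
∎

### B.5 Proof of Theorem 3.4

(a) Call a step of the angle chain *regular* if no row is split and $k\ge m/4$. These two events are independent by sign symmetry, and $L\,\mathbb P(k<m/4)\to0$. Let $\mathbb E^*$ refer to the chain in which each transition is conditioned to be regular. Then
$$\mathbb P(N=0)=\mathbb E^*\prod_{l<L}(1-\theta_l/\pi)^m+o(1).\tag{14}$$

Consider a step from $\vartheta\le m^{-1.9}$, conditioned at first only on $k\ge m/4$. The logarithm of the right side of (1) is
$$\log\frac\Delta{\|Be\|^2}+\log\frac{\|Be\|}{\|Be'\|}.$$
The second term is at most $\|B(e-e')\|(\|Be\|^{-1}+\|Be'\|^{-1})$ in absolute value, so its $L^4$ norm is $O(\vartheta)$.

Given $k$, the first term has the law of $\log(\chi_{k-1}/\chi_k)$. Differentiating $\mathbb E\chi_k^t=2^{t/2}\Gamma((k+t)/2)/\Gamma(k/2)$ shows that it has mean $-\frac1{2k}+O(k^{-2})$, variance $\frac1k+O(k^{-2})$ and fourth moment $O(k^{-2})$. The sum therefore has
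$$\text{mean }\frac{-1+o(1)}m,\qquad\text{second moment }\frac{2+o(1)}m,\qquad\text{fourth moment }O(m^{-2}).$$

Conditioning further on no split removes an event of probability $q\le m^{-0.9}$. By Hölder's inequality, this changes the first two moments by $O(m^{-1/2}q^{3/4})$ and $O(m^{-1}q^{1/2})$. Both changes are $o(1/m)$, and the fourth moment remains $O(m^{-2})$.

The martingale functional central limit theorem now shows that, for the conditioned chain,
$$\log\big(\sin\theta_{\lfloor tm\rfloor}/\sin\theta\big)\ \Rightarrow\ \sqrt2\,\mathsf B_t-t$$
uniformly on compact time intervals. To justify the restriction on $\vartheta$, continue the process with independent $\mathcal N(-1/m,2/m)$ increments once $\theta_l>m^{-1.9}$. Reaching that level requires a displacement of $0.1\log m-O(1)$, which by the convergence has probability $o(1)$.

It follows that $\sum_{l<L}m\theta_l/\pi$ converges in law to $a\int_0^\tau e^{\sqrt2\mathsf B_t-t}dt$. Substituting in (14) proves the formula.

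On $\{N=0\}$, Theorem 2.1 gives $\phi\lesssim_P\theta$. On $\{N\ge1\}$, note that $L\theta$ has order $\theta^{1/2}$. The upper bound on $\phi$ is then Theorem 3.2(a). The lower bound follows from (9), because Theorem 3.1 gives $\mathbb P(N\ge1,N'=0)\le\epsilon mL\theta/\pi$, and $\epsilon$ is arbitrary.

(b) Let $p_\infty=\sup_Lp_L(\theta)$. By (6) and Lemma B.1(a),
$$0\le p_\infty-p_L(\theta)\le3m\sqrt\theta\,e^{-L/(8m)}.$$
Dufresne's identity [16] states that $\int_0^\infty e^{2(\mathsf B_t-t)}dt$ has the law of $1/(2\mathcal E)$, where $\mathcal E$ is a standard exponential variable. After a time change, $\int_0^\infty e^{\sqrt2\mathsf B_t-t}dt$ has the law of $1/\mathcal E$. Letting $\tau\to\infty$ in (a) gives
$$1-p_\infty\to\int_0^\infty e^{-y-a/y}\,dy=2\sqrt a\,\mathsf K_1(2\sqrt a).$$

By Theorem 2.1, $\sup_L\mathbb P(\phi>\theta^\gamma)\le p_\infty+\theta^{1-\gamma}$. For $\gamma>\frac14$, part (a) with large $\tau$ gives the matching lower bound. For $\gamma<\frac14$, apply Theorem 3.2(a), using that $m\theta$ has order $\theta^{1/2}$. ∎

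### B.6 Proof of Theorem 4.1

(a) By interlacing, $\kappa$ is at least the condition number of the $2\times2$ block of the pair. The right side of (13) is at least $4/\sin^2\phi$. Hence
$$\kappa\ge\max\{1,\cot^2(\phi/2)\}\ge\phi^{-2}.$$
Now apply Theorems 3.1 and 3.2(a).

(b) By (6), with probability at least $1-3m\sqrt{2\delta}$ no neuron in any layer splits the two outer points. The middle point is a positive linear combination of them. By induction on the layer, it has the same gates. The three gradients are then images of three linearly dependent vectors under the same linear map $G$. ∎

### B.7 Proof of Theorem 4.2

Put $s=C_1n\Lambda$, where $C_1$ is large and $C_0$ is much larger. Then $Ls\le m$. So the constant $A$ of Lemma B.4 is bounded independently of $C_0$ and $C_1$, and the failure probability there is at most $Cn^2e^{-s}$. Lemmas B.3 and B.4(i) give
$$\lambda_{\max}(K)\le\operatorname{tr}K\le CnL$$
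except with probability $Cn^3e^{-s}$.

**A fixed direction.** Fix a unit vector $u$. Consider the last $J_0=\lceil L/(C_2\sqrt{\log n})\rceil$ layers, starting at $l_0=L-J_0+1$. For a large absolute $C_2$, we have $J_0\le L/2$.

On the event of Lemma B.4, all angles entering these layers lie in $[c\delta,\min\{\pi/2,C/L\}]$. By (3), $\sum_{j>l_0}\rho_j\le C/C_2\le\frac14$.

Let $H_l$ be the matrix of Lemma B.2(b) for the vectors entering layer $l$. Put
$$\lambda_l=\lambda_{\min}(H_l),\qquad v_l=\sum_au_a^2\Sigma^{(l)}_{aa}.$$
Both depend only on earlier layers. On the same event, $\lambda_l\ge c\delta/\sqrt{\log n}$ and $v_l\ge cL$ for $l\ge l_0$.

Condition also on the preactivations of a row, and let $y\in\{0,1\}^n$ be its activation pattern. Then $\xi_{l,i}$ is Gaussian with variance
$$v(y)=(u\circ y)^T\Sigma^{(l)}(u\circ y)\le nv_l,$$
where $\circ$ is the entrywise product. The Schur product theorem gives
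$$\mathbb E_{l-1}[1_{\rm split}\,v(y)]=u^T(\Sigma^{(l)}\circ H_l)u\ge\lambda_lv_l .$$
Use (10) and the bound $(1+2t)^{-1/2}\le1-t/3$ on $[0,1]$. We get
$$\mathbb E_{l-1}\exp\Big(-\frac{1_{\rm split}\,\xi_{l,i}^2}{nv_l}\Big)\le\exp\Big(-\frac{\lambda_l}{3n}\Big).$$
Multiply over rows and layers and apply Markov's inequality. Except with probability $e^{-s}$,
$$\sum_{l\ge l_0}\sum_{i\text{ split}}\frac{\xi_{l,i}^2}{v_l}\ge\frac m3\sum_{l\ge l_0}\lambda_l-ns .$$
On the event of Lemma B.4, the second hypothesis makes the right side at least $cmL\delta/\log n$. Lemmas B.4(iv) and B.3 therefore give
$$\mathbb P(u^TKu<\lambda_*)\le Cn^2e^{-s},\qquad\lambda_*:=cL^2\delta/\log n .$$

**All directions.** When $\lambda_{\max}(K)\le CnL$, the map $u\mapsto\sqrt{u^TKu}$ is $\sqrt{CnL}$-Lipschitz. Take a net of the unit sphere with radius $\frac12\sqrt{\lambda_*/(CnL)}$. This radius is at least $c\delta/n$, so the net can be chosen with at most $e^{Cn\Lambda}$ points.

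For large $C_1$, a union bound gives $\lambda_{\min}(K)\ge\lambda_*/4$, with total failure probability at most $e^{-n\Lambda}=(\delta/n)^n$. ∎

## C Technical proofs

### C.1 An expansion of the angle

As in [1], let
$$g(\vartheta)=\arccos\big(\tfrac{\pi-\vartheta}\pi\cos\vartheta+\tfrac1\pi\sin\vartheta\big).$$
We use the following facts from [1, Appendices A and E]:

- $2\,\mathbb E[\sigma(w\cdot e)\sigma(w\cdot e')]=\cos g(\vartheta)$;
- $0<g(\vartheta)<\vartheta$ for $\vartheta>0$;
- $g(\vartheta)=\vartheta-\vartheta^2/(3\pi)+o(\vartheta^2)$ as $\vartheta\to0$.

By continuity, they imply
$$c\le1/g(\vartheta)-1/\vartheta\le C\qquad(0<\vartheta\le\pi).\tag{15}$$

Let $\hat S$ be the Gram matrix of
$$v_1=\sqrt{2/m}\,\sigma(We),\qquad v_2=\sqrt{2/m}\,\big(\sigma(We')-\sigma(We)\big)/\vartheta .$$
Its entries are averages of $m$ i.i.d. variables with uniformly bounded subexponential norms. Its mean $\bar S$ satisfies $\bar S_{11}=1$ and $\det\bar S=\sin^2g(\vartheta)/\vartheta^2\ge c$. When $\hat S$ is nonsingular,
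$$\frac{\vartheta'}\vartheta=\Phi_\vartheta(\hat S):=\frac{\operatorname{Im}\log(1+\vartheta\omega)}\vartheta,\qquad\omega=\frac{\hat S_{12}+\mathrm i\sqrt{\det\hat S}}{\hat S_{11}}.\tag{16}$$

At $\hat S=\bar S$ we have $1+\vartheta\omega=e^{\mathrm ig(\vartheta)}$. The $\omega$-derivative of $\vartheta^{-1}\log(1+\vartheta\omega)$ is $(1+\vartheta\omega)^{-1}$. Hence there is an absolute $c_0\le\frac14$ such that, on the entrywise $c_0$-neighborhood of $\bar S$, the function $\Phi_\vartheta$ lies in $[c,C]$ and has three bounded derivatives, uniformly in $\vartheta$. As $\vartheta\to0$, it converges to $\operatorname{Im}\omega$ together with these derivatives.

### C.2 Proof of Lemma B.1

(a) By (1) and Cauchy–Schwarz, it suffices to note that for $2\le k\le m$,
$$\mathbb E\sqrt{\chi_{k-1}/\chi_k}=\frac{\Gamma(\frac k2-\frac14)^2}{\Gamma(\frac k2-\frac12)\,\Gamma(\frac k2)}\le e^{-1/(8k)}\le e^{-1/(8m)}.\tag{17}$$
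The first inequality uses $(\log\Gamma)''(t)\ge1/t$.

(b) When $v_1\ne0$ we have $\vartheta'/\vartheta\le\pi\|v_2\|/\|v_1\|$, and $\|v_1\|^2$ has the law of $2\chi_k^2/m$. Hölder's inequality gives $\mathbb E(\vartheta'/\vartheta)^{3/4}\le Cm$.

The matrix $\hat S$ leaves the $c_0$-neighborhood of $\bar S$ with probability at most $Ce^{-cm}$. This event therefore contributes an exponentially small amount to $\mathbb E\sqrt{\vartheta'/\vartheta}$. Taylor expansion of $\sqrt{\Phi_\vartheta}$ yields, uniformly in $\vartheta$,
$$\mathbb E\sqrt{\vartheta'/\vartheta}=\sqrt{g(\vartheta)/\vartheta}+b(\vartheta)/m+O(m^{-3/2}).$$
Here $b(\vartheta)$ is half the Hessian at $\bar S$, contracted with the covariance of one summand. It is bounded, and by dominated convergence it has a limit $b(0)$ as $\vartheta\to0$.

Fix $m$ and let $\vartheta\to0$. By (1), $\vartheta'/\vartheta$ converges in law to $\chi_{k-1}/\chi_k$, interpreted as $0$ for $k\le1$. The moment bound above makes its square root uniformly integrable. So (17) gives
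$$1+b(0)/m+O(m^{-3/2})\le e^{-1/(8m)},$$
and hence $b(0)\le-\frac18$.

Thus $b\le-\frac1{10}$ on some interval $(0,\vartheta_0]$. On $[\vartheta_0,\pi]$ we have $g(\vartheta)/\vartheta\le1-c$. In both ranges the claim follows for large $m$. ∎

### C.3 Proof of Lemma B.2

(a) We may assume $\vartheta\le1$ and $\mathbb E\xi^2=1$. Put $\zeta_1=w\cdot e_1$. For $a\ge2$ write $w\cdot e_a=\zeta_1\cos\vartheta_a+\zeta_a\sin\vartheta_a$, where $\vartheta_a\le\vartheta$ and $\zeta_a$ is standard normal. Also write $\xi=b\zeta_1+\xi'$, so that $(\xi',\zeta_2,\dots,\zeta_n)$ is independent of $\zeta_1$.

A split forces $|\zeta_1|\le\tan\vartheta\,\max_{a\ge2}|\zeta_a|$. Integrating over $\zeta_1$ first gives
$$\mathbb E[1_{\rm split}\,\xi^2]\le C\vartheta\,\mathbb E\big[(1+\xi'^2)\max_{a\ge2}|\zeta_a|\big]\le C\vartheta\sqrt{\log n}.$$

(b) Let $\tilde y=2y-\mathbf 1$, and let $\Gamma$ be the Gram matrix of the $e_a$. The arcsine series gives
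$$\mathbb E\,\tilde y\tilde y^T=\sum_{j\text{ odd}}a_j\Gamma^{\circ j},\qquad a_j\ge cj^{-3/2}.$$
Each term is positive semidefinite. For $j\ge C\vartheta^{-2}\log n$, the off-diagonal entries of $\Gamma^{\circ j}$ lie in $[0,1/(2n)]$, so $\Gamma^{\circ j}\succeq I/2$. Summing over these $j$ gives $\mathbb E\,\tilde y\tilde y^T\succeq\lambda I$ with $\lambda=c\vartheta/\sqrt{\log n}$.

For a unit vector $u$, choose $a$ with $u_a^2\le\frac12$. The variable $u\cdot\tilde y-(u\cdot\mathbf 1)\tilde y_a$ vanishes when there is no split. By sign symmetry,
$$4u^THu=\mathbb E\,1_{\rm split}\big[(u\cdot\mathbf 1)^2+(u\cdot\tilde y)^2\big]\ge\tfrac12\mathbb E\big(u\cdot\tilde y-(u\cdot\mathbf 1)\tilde y_a\big)^2\ge\tfrac\lambda2(1-u_a^2)\ge\tfrac\lambda4 .$$
∎

### C.4 Proof of Lemma B.4

Call an adapted sequence $\eta_l$ an *averaging error* if, given the earlier layers, it is a mean of $m$ i.i.d. centered variables with subexponential norm at most $C$. Bernstein's estimates give
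$$\mathbb E_{l-1}e^{t\eta_l}\le e^{Ct^2/m}\quad(|t|\le cm),\qquad\mathbb E_{l-1}e^{cm\min\{\eta_l^2,1\}}\le2 .$$
Apply the maximal inequality to the first bound with $t=\pm cs$, and Markov's inequality to the second. Except with probability $C(e^{-s}+Le^{-cm})$,
$$\max_l|\eta_l|\le c_0,\qquad\max_l\Big|\sum_{j\le l}\eta_j\Big|+\sum_l\eta_l^2\le C(1+Ls/m).\tag{18}$$
We impose (18) on the $O(n^2)$ averaging errors that appear below. We also use $|\log(1+t)-t|\le t^2$ for $|t|\le\frac12$, and we enlarge the constant in $A$ as needed.

(i) The sequences $Y_l-1$ and $\dot Y_l-1$ are averaging errors. So all products of consecutive multipliers in (2) lie in $[1/A,A]$. Expanding (2) proves the claim.

(ii) Fix a pair and put $\zeta_l=\log(\theta_l/g(\theta_{l-1}))$. The entries of $\hat S-\bar S$ are averaging errors, so (18) keeps $\hat S$ in the neighborhood where (16) is smooth. Thus $\zeta_l$ is an averaging error plus $O(\|\hat S-\bar S\|^2)$. Its sums over intervals are therefore bounded by $C(1+Ls/m)$. By (15),
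$$1/\theta_l=e^{-\zeta_l}(1/\theta_{l-1}+c_l),\qquad c_l\in[c,C].$$
Iterating proves the claim.

(iii) Condition on the earlier layers and all the $h_l(x_b)$. Write
$$\dot h_l(x_a)=\mu+\big(\Sigma_{aa}^{(l)}\big)^{1/2}\gamma,$$
where $\gamma$ is an independent standard Gaussian vector. Let $D=D_l(x_a)$. Let $Q$ project onto the span of $D\mu$ and all the $\alpha_l(x_b)$, so that its rank is at most $n+1$. Projecting $\dot\alpha_l(x_a)$ off this span gives
$$\Sigma^{(l+1)}_{aa}\ge(1+\eta_l-\nu_l)\,\Sigma^{(l)}_{aa}+\|\alpha_l(x_a)\|^2,$$
where $\eta_l=\frac2m\|D\gamma\|^2-1$ is an averaging error and $\nu_l=\frac2m\|QD\gamma\|^2$.

We have $\mathbb E_{l-1}e^{m\nu_l/8}\le2^{(n+1)/2}$ and $n\le s\le cm$. Within the stated failure probability, this gives $\max_l\nu_l\le\frac14$ and $\sum_l\nu_l\le C(1+Ls/m)$. All products of consecutive factors $1+\eta_l-\nu_l$ are then at least $1/A$. Now use (i) and $\Sigma_{aa}^{(1)}=1$.

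(iv) In (3), $X_l=1-\rho_l+\eta_l$ for an averaging error $\eta_l$. When $\rho_l\le\frac14$,
$$\log X_l\ge\eta_l-2\eta_l^2-2\rho_l.$$
Iterate (3) from $l_0$ and apply (18). ∎
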